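# What Does It Cost to Hide the Speaker? An Exact Trade-off for Noisy Disentanglement

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for diffusion-based voice conversion rely on a bottleneck that says little about the speaker, even to someone who knows the content. This paper determines how much content such a bottleneck must discard when it is computed from noisy data. For long utterances and finitely many speakers, we find the entire trade-off curve in two settings: smooth nonlinear mixing in the low-noise limit, and linear Gaussian mixing at every noise level. The curve is the value of a finite rate–distortion problem. An asymptotically optimal encoder announces a random set containing the speaker, then adds noise until all speakers in that set have the same error ellipsoid. The matching converse holds for every encoder. In particular, a code that loses a vanishing amount of content per frame must reveal the metric that the speaker induces on content space.

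## 1 Introduction

Diffusion models (Ho et al., 2020) can convert speech from one voice to another by passing it through a content bottleneck and denoising under a new speaker label (Popov et al., 2022). Anonymous (n.d.) analyzes this procedure with a content variable $Z$, a speaker $G$ and a bottleneck $\zeta$. That analysis bounds $I(\zeta;G)$, and shows by example that such a bound does not ensure correct conversion. It therefore also assumes that $I(Z;G\mid\zeta)$ is small (item 4 of its Assumption 2).

For noiseless, invertible mixing, $\zeta=Z$ meets both requirements. With noise, the content can only be estimated, and the precision of the estimate depends on the speaker. Someone who knows $Z$ can then recognize the speaker from the estimation errors. This raises a question: *how much content must a bottleneck give up to keep the speaker hidden?*

We make two contributions. First, we compute the optimal loss per frame for every positive leakage budget on a long utterance (Theorems 1 and 2). The closest earlier result, by Kolchinsky (2026), treats linear Gaussian models at exactly zero leakage. Positive leakage requires a different converse, because an encoder can spend its budget jointly over all frames. Second, we characterize when disentanglement is free and find the cost of vanishing leakage at every utterance length. We also show that exactly zero leakage can destroy all content under an arbitrarily small nonlinearity.

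## 2 Content–speaker disentanglement from noisy speech

The speaker $G$ has a law $\gamma$ of full support on a finite set $\mathcal G$, with $|\mathcal G|\ge2$. The content $Z=(Z_1,\dots,Z_n)$ is independent of $G$ and consists of i.i.d. frames with density $p$ on $\mathbb R^k$. The utterance $X=(X_1,\dots,X_n)$ is

$$X_i=\psi_G(Z_i)+\sqrt t\,N_i, \tag{1}$$

where $\psi_g:\mathbb R^k\to\mathbb R^d$ and the $N_i$ are independent standard Gaussian vectors. The level $t>0$ may represent recording noise or the smallest diffusion noise seen by the bottleneck.

An *encoder* is any Markov kernel from $(X,G)$ to a variable $\zeta$ in a standard Borel space. Thus further noising and denoising are allowed. All logarithms are natural.

**Definition 1.** The *leakage* of an encoder is

$$I(\zeta;G\mid Z)=I(Z,\zeta;G)=I(\zeta;G)+I(Z;G\mid\zeta).$$

The *retained content* and the *price of disentanglement* at budget $\epsilon$ are

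$$F_{n,t}(\epsilon)=\sup_{I(\zeta;G\mid Z)\le\epsilon}\frac1nI(Z;\zeta),\qquad D_{n,t}(\epsilon)=I(Z_1;X_1\mid G)-F_{n,t}(\epsilon).$$

Leakage is the quantity used in the proof of the conversion guarantee of Anonymous (n.d.). The price is nonnegative because $I(Z;X,G)=nI(Z_1;X_1\mid G)$. It is zero for $\epsilon\ge H(G)$.

**Definition 2.** An *anonymity set* is a random set $A\subseteq\mathcal G$ with $G\in A$ almost surely. For a real function $w$ on the nonempty subsets of $\mathcal G$, let

$$R_w(\epsilon)=\max_{A:\ I(G;A)\le\epsilon}\mathbb E\,w(A),\qquad D_w(\epsilon)=\mathbb E\,w(\{G\})-R_w(\epsilon),$$

where the maximum is over anonymity sets. This is a finite convex program in the probabilities $\Pr(A=a\mid G=g)$.

### 2.1 General case

**Assumption 1.** The model in Equation 1 satisfies the following conditions.

1. The density $p$ is positive and $C^1$, with finite second moment and finite Fisher information.
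2. Each $\psi_g$ is $C^2$, with bounded first and second derivatives.
3. For some $c>0$, we have $|\psi_g(z)-\psi_g(z')|\ge c|z-z'|$ for all $g,z,z'$.

Let $J_g$ be the Jacobian of $\psi_g$. Speaker $g$ induces the metric $K_g(z)=J_g(z)^\top J_g(z)$ on content space. For nonempty $a\subseteq\mathcal G$, define

$$M_a(z)=\arg\max\{\det M:\ 0\prec M\preceq K_g(z)\text{ for all }g\in a\},\qquad v(a)=\tfrac12\mathbb E\log\det M_a(Z_1). \tag{2}$$

At low noise, estimating the content from speaker $g$ leaves an error with covariance approximately $tK_g^{-1}$. The matrix $tM_a^{-1}$ describes the smallest-volume ellipsoid containing the error ellipsoids of all speakers in $a$.

Write $\delta_n=n^{-1/8}\log(2n)$.

**Theorem 1.** *Under Assumption 1, there are a constant $C$ and a function $\omega$ with $\omega(t)\to0$ as $t\to0$, both depending only on the model, such that:*

1. *For all $n\ge1$, $\epsilon\ge0$ and $t\in(0,1]$,*
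$$D_{n,t}(\epsilon)\ge D_v(\epsilon)-C\delta_n-\omega(t).$$
2. *For all $n\ge1$ and $\epsilon>0$,*
$$\limsup_{t\to0}D_{n,t}(\epsilon)\le D_v(\epsilon).$$

*Hence, for every $\epsilon>0$,*
$$\lim_{n\to\infty}\limsup_{t\to0}|D_{n,t}(\epsilon)-D_v(\epsilon)|=0.$$

**Remark 1.** The encoder for part 2 draws one anonymity set per utterance and then treats the frames separately. Part 1 shows that joint coding of the frames does no better asymptotically.

**Remark 2.** The converse extracts an anonymity set from an arbitrary encoder by sampling speakers from the posterior given $(Z,\zeta)$. The key fact is that the speaker label adds only $O(\sqrt n/t)$ to the Fisher information about the content, whereas the utterance carries order $n/t$ (Lemma 2). The encoder must therefore respect the precision limits of all sampled speakers at once.

### 2.2 Special case: Linear Gaussian model

Now suppose $Z_i\sim\mathcal N(0,I_k)$ and $\psi_g(z)=B_gz+b_g$, with matrices $B_g$ of arbitrary rank. Put $K_g=B_g^\top B_g$ and

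$$v_t(a)=\max\left\{\tfrac12\log\det(I+M/t):\ 0\preceq M\preceq K_g\text{ for all }g\in a\right\}. \tag{3}$$

In this model no low-noise limit is needed.

**Theorem 2.** *Fix any $t>0$. Then $D_{n,t}(\epsilon)\le D_{v_t}(\epsilon)$ for all $n\ge1$ and $\epsilon\ge0$, and*

$$\lim_{n\to\infty}\ \sup_{\epsilon\ge0}|D_{n,t}(\epsilon)-D_{v_t}(\epsilon)|=0.$$

**Remark 3.** The endpoint $\epsilon=0$ is the Gaussian Blackwell redundancy problem solved by Kolchinsky (2026). Our contribution here is the rest of the curve.

## 3 Consequences for imperfectly disentangled representations

Although Theorem 1 concerns long utterances, it determines the price of vanishing leakage even for one frame.

**Corollary 1.** *Under Assumption 1, for every fixed $n$,*

$$\lim_{\epsilon\downarrow0}\liminf_{t\to0}D_{n,t}(\epsilon)=\lim_{\epsilon\downarrow0}\limsup_{t\to0}D_{n,t}(\epsilon)=\frac12\mathbb E\log\frac{\det K_G(Z_1)}{\det M_{\mathcal G}(Z_1)}.$$

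Call two speakers *isometric* if their metrics agree everywhere, and let $[G]$ be the isometry class of $G$.

**Corollary 2.** *Under Assumption 1, $D_v(\epsilon)=0$ if and only if $\epsilon\ge H([G])$.*

In the latent subspace model of Anonymous (n.d.), speakers act by translations. They are all isometric, so the price is zero. At the other extreme, suppose all the metrics differ. Then an encoder whose loss per frame vanishes as $n\to\infty$ and $t\to0$ must leak $H(G)-o(1)$ nats.

The price comes from the conditional requirement. Marginal independence alone is nearly free.

**Proposition 1.** *For every $n$ and $t$, some encoder has $I(\zeta;G)=0$ and $I(Z;\zeta)\ge I(Z;X,G)-H(G)$.*

## 4 Examples

**Equally informative speakers.** Take two equiprobable speakers with $B_1=\operatorname{diag}(1,\lambda)$ and $B_2=\operatorname{diag}(\lambda,1)$, where $\lambda>1$. By Hadamard's inequality, $M=I$ solves Equations 2 and 3 for $a=\mathcal G$.

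If $\Pr(A=\mathcal G)=r$, then $I(G;A)\ge(1-r)\log2$. Equality holds when the event $A=\mathcal G$ is independent of $G$. Therefore

$$D_v(\epsilon)=\Big(1-\frac{\epsilon}{\log2}\Big)_+\log\lambda,\qquad D_{v_t}(\epsilon)=\frac12\Big(1-\frac{\epsilon}{\log2}\Big)_+\log\frac{t+\lambda^2}{t+1}.$$

With Gaussian content, the two speakers convey exactly the same amount of information. Yet hiding any fixed fraction of their one identity bit costs content in proportion to the utterance length.

**Failure at exactly zero leakage.** Part 2 of Theorem 1 cannot include $\epsilon=0$.

**Proposition 2.** *Let $k=d=1$, $\psi_1(z)=z$ and $\psi_2(z)=z+\beta/(1+z^2)$, with $0<\beta\le1$ and $p$ as in Assumption 1. Then $F_{n,t}(0)=0$ for all $n$ and $t$.*

This model satisfies Assumption 1 and has $D_v(0)=O(\beta)$. At low noise, any positive budget costs $O(\beta)$ nats per frame. A zero budget costs all $\frac12\log(1/t)+O(1)$ available nats.

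## 5 Related works

**Disentangled representation learning.** Locatello et al. (2019) show that disentanglement needs supervision or inductive bias. Qian et al. (2019) obtain ideal conversion from speaker information and a suitable bottleneck. Wang et al. (2025), a later version of Anonymous (n.d.), show that content and style codes can become marginally independent and jointly informative as the noise vanishes. Our results measure the cost of the stronger conditional requirement.

**Redundancy.** Definition 1 is an instance of the *redundancy bottleneck* of Kolchinsky (2024), with speakers as sources. That work uses the objective $I(Z;\zeta\mid G)$, which differs from $I(Z;\zeta)$ by at most $H(G)$. It proves concavity and gives an iterative algorithm. The zero-leakage endpoint is Blackwell redundancy (Kolchinsky, 2022).

For Gaussian sources, Barrett (2015) treats scalar targets, and Venkatesh & Schamberg (2022) study the Blackwell order for vector targets. Kolchinsky (2026) reduces Gaussian Blackwell redundancy to a matrix optimization, interpreted through ellipsoid inclusion. We know of no earlier evaluation of the long-block curve at positive leakage, or of its nonlinear low-noise limit.

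**Proof techniques.** We borrow the following ideas:

- Bounding mutual information by Fisher information is due to Efroimovich (1979). Aras et al. (2019) develop the approach through logarithmic Sobolev inequalities.
- The unconstrained low-noise expansion is of the type studied by Clarke & Barron (1994).
- The ellipsoid optimality conditions are those of John (1948). Degrading one linear Gaussian experiment to another is classical (Hansen & Torgersen, 1974).
- Random sets containing the input appear in graph entropy (Körner, 1973). The term "anonymity set" is from Chaum (1988).
- Exchanging a posterior sample with the truth is the Nishimori identity (Nishimori, 2001).
- Proposition 2 uses analytic continuation in the manner of Linnik (1968).

## 6 Conclusion

The cost of hiding a speaker depends on how that speaker's metric differs from the others. On long utterances, random anonymity sets and noise equalization achieve the best trade-off. The results assume finitely many speakers and independent frames, and the optimal encoder knows the model. We do not determine the curve for nonlinear mixing at fixed noise, or for short utterances at a fixed positive budget.

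## References

Anonymous. Can diffusion models disentangle? A theoretical perspective. Manuscript under double-blind review, n.d.

E. Aras, K.-Y. Lee, A. Pananjady, and T. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*, 2019.

A. Barrett. Exploration of synergistic and redundant information sharing in static and dynamical Gaussian systems. *Physical Review E*, 2015.

D. Chaum. The dining cryptographers problem. *Journal of Cryptology*, 1988.

B. Clarke and A. Barron. Jeffreys' prior is asymptotically least favorable under entropy risk. *Journal of Statistical Planning and Inference*, 1994.

S. Efroimovich. Information contained in a sequence of observations. *Problems of Information Transmission*, 1979.

L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 1975.

O. Hansen and E. Torgersen. Comparison of linear normal experiments. *Annals of Statistics*, 1974.

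J. Ho, A. Jain, and P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.

F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.

A. Kolchinsky. A novel approach to the partial information decomposition. *Entropy*, 2022.

A. Kolchinsky. Partial information decomposition: redundancy as information bottleneck. arXiv:2405.07665, 2024.

A. Kolchinsky. Redundancy and synergy in multivariate Gaussians via the Blackwell order. arXiv:2610.07360, 2026.

J. Körner. Coding of an information source having ambiguous alphabet and the entropy of graphs. *Sixth Prague Conference on Information Theory*, 1973.

Yu. Linnik. *Statistical Problems with Nuisance Parameters*. AMS, 1968.

F. Locatello et al. Challenging common assumptions in the unsupervised learning of disentangled representations. *ICML*, 2019.

H. Nishimori. *Statistical Physics of Spin Glasses and Information Processing*. Oxford, 2001.

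V. Popov et al. Diffusion-based voice conversion with fast maximum likelihood sampling scheme. *ICLR*, 2022.

K. Qian et al. AutoVC: Zero-shot voice style transfer with only autoencoder loss. *ICML*, 2019.

A. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 1959.

P. Venkatesh and G. Schamberg. Partial information decomposition via deficiency for multivariate Gaussians. *ISIT*, 2022.

L. Wang et al. Can diffusion models disentangle? A theoretical perspective. *NeurIPS*, 2025. arXiv:2504.00220.

# Appendix

Constants $C,c>0$ may change between lines. They never depend on $n$, $\epsilon$ or the encoder. We write $\|U\|_2=(\mathbb E|U|^2)^{1/2}$, and $\varphi_\Sigma$ for the density of $\mathcal N(0,\Sigma)$.

We use the logarithmic Sobolev inequality (Stam, 1959; Gross, 1975) in the following form. Let $f$ be a positive $C^1$ density on $\mathbb R^m$ with finite second moment and finite Fisher information. For every $\Sigma\succ0$,

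$$h(f)\ge\tfrac12\log\det(2\pi e\Sigma)-\tfrac12\Big(\mathbb E_f[\nabla\log f^\top\,\Sigma\,\nabla\log f]-m\Big). \tag{4}$$

In particular, $h(p)$ is finite. Set $h_t=h(p)-\frac k2\log(2\pi et)$.

## A Proof of Theorem 1

The main ingredient is the following converse, proved in Appendix B.

**Theorem 3.** *Under Assumption 1, for all $n\ge1$, $\epsilon\ge0$ and $t\in(0,1]$,*

$$F_{n,t}(\epsilon)\le h_t+R_v(\epsilon)+C(\delta_n+t^{1/4}),$$

*where $C$ depends only on the model.*

We also need some regularity.

**Lemma 1.** *For every $w$, the function $R_w$ is Lipschitz on $[0,\infty)$, with $R_w(0)=w(\mathcal G)$. Under Assumption 1, $M_a$ is continuous, $cI\preceq M_a\preceq CI$, and $\log\det M_a$ is Lipschitz. Moreover, there are bounded Borel functions $\Lambda_{a,g}(z)\succeq0$ such that*

$$\sum_{g\in a}\Lambda_{a,g}=M_a^{-1},\qquad\sum_{g\in a}\operatorname{tr}(\Lambda_{a,g}K_g)=k. \tag{5}$$

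### A.1 Proof of Lemma 1

The function $R_w$ is nondecreasing. It is concave because mutual information is convex in the channel. Since the law of $G$ given $A$ is supported in $A$,

$$I(G;A)\ge\mathbb E\log\frac1{\gamma(A)}\ge\Pr(A\ne\mathcal G)\min_g\gamma(g).$$

Hence $w(\mathcal G)\le R_w(\epsilon)\le w(\mathcal G)+C\epsilon$. Together with concavity and monotonicity, this gives the first claim.

Under Assumption 1, $K_g$ is Lipschitz and $cI\preceq K_g\preceq CI$. Thus $M_a\preceq CI$ and $\det M_a\ge c^k$, which bounds $M_a$ below. Also $K_g(z')\preceq e^{C|z-z'|}K_g(z)$, so $e^{-C|z-z'|}M_a(z')$ is feasible at $z$. It follows that $\log\det M_a$ is Lipschitz.

Every limit point of $M_a(z')$ as $z'\to z$ is therefore optimal at $z$. The optimizer is unique by strict concavity of $\log\det$, which proves continuity.

The problem of maximizing $\log\det M$ in Equation 2 is strictly feasible. Its Karush–Kuhn–Tucker conditions give $\Lambda_{a,g}\succeq0$ with

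$$\sum_{g\in a}\Lambda_{a,g}=M_a^{-1},\qquad\operatorname{tr}[\Lambda_{a,g}(K_g-M_a)]=0.$$

These imply Equation 5 and boundedness. The multiplier sets are nonempty and compact, with closed graph in $z$, so they admit a Borel selection. ∎

### A.2 Main proof

**The encoder.** Fix $n$, $0<\epsilon'<\epsilon$ and $\eta>0$. Constants in this construction may depend on $\eta$. Draw $A$ from $G$ using a channel that attains $R_v(\epsilon')$. Then $(A,G)$ is independent of $(Z,N)$.

Let $\hat Z_i$ be a measurable minimizer of $|X_i-\psi_G(z)|$, which exists by item 3 of Assumption 1. Put $\Omega_a=M_a^{-1}+\eta I$. With fresh standard Gaussian vectors $N_i'$, output $\zeta=(A,\zeta_1,\dots,\zeta_n)$, where

$$\zeta_i=\hat Z_i+\sqrt t\,\big(\Omega_A(\hat Z_i)-K_G(\hat Z_i)^{-1}\big)^{1/2}N_i'.$$

Since $G\in A$, the matrix under the square root lies between $\eta I$ and $CI$.

**The error distribution.** Condition on $(Z_1,G,A)=(z,g,a)$ and set $e_t=(\hat Z_1-z)/\sqrt t$. Minimality gives $|\psi_g(\hat Z_1)-\psi_g(z)|\le2\sqrt t|N_1|$, so $|e_t|\le C|N_1|$. The first-order condition is

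$$J_g(\hat Z_1)^\top\big(\sqrt tN_1+\psi_g(z)-\psi_g(\hat Z_1)\big)=0.$$

Dividing by $\sqrt t$ shows that $e_t\to K_g(z)^{-1}J_g(z)^\top N_1$ for each value of $N_1$. This limit has law $\mathcal N(0,K_g(z)^{-1})$.

The conditional density of $U=(\zeta_1-z)/\sqrt t$ is

$$f_t(u)=\mathbb E\,\varphi_{\Omega_a(\hat Z_1)-K_g(\hat Z_1)^{-1}}(u-e_t).$$

By bounded convergence, $f_t\to\varphi_{\Omega_a(z)}$ pointwise. Splitting according to whether $|e_t|>|u|/2$ gives $f_t(u)\le Ce^{-c|u|^2}$, uniformly in $t,z,g,a$. In particular $|f_t\log f_t|\le C\sqrt{f_t}$. Dominated convergence now gives

$$\kappa_t:=\mathbb E\,D_{\rm KL}\big(f_t\,\|\,\varphi_{\Omega_A(Z_1)}\big)\longrightarrow0.$$

**Leakage.** Given $(Z,G,A)$, the $\zeta_i$ are independent. The comparison law $\bigotimes_i\mathcal N(Z_i,t\Omega_A(Z_i))$ depends only on $(Z,A)$. Thus, for small $t$,

$$I(\zeta;G\mid Z)=I(A;G)+I(\zeta_1,\dots,\zeta_n;G\mid Z,A)\le\epsilon'+n\kappa_t\le\epsilon.$$

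**Retained content.** Subadditivity of entropy and comparison with $\mathcal N(\zeta_1,t\Omega_A(\zeta_1))$ give

$$\frac1nh(Z\mid\zeta)\le\frac k2\log(2\pi t)+\frac12\mathbb E\big[\log\det\Omega_A(\zeta_1)+U^\top\Omega_A(\zeta_1)^{-1}U\big].$$

By the same domination, the expectation tends to $\mathbb E\log\det\Omega_A(Z_1)+k$. Letting $t\to0$, then $\eta\downarrow0$ and $\epsilon'\uparrow\epsilon$, we obtain

$$\liminf_{t\to0}\big(F_{n,t}(\epsilon)-h_t\big)\ge R_v(\epsilon). \tag{6}$$

**The baseline.** For every $n$, we have $F_{n,t}(H(G))=I(Z_1;X_1\mid G)$. Also $R_v(H(G))=\mathbb E\,v(\{G\})$, because $v$ is nonincreasing under inclusion. Equation 6 and Theorem 3, with $n$ arbitrarily large, therefore give

$$I(Z_1;X_1\mid G)=h_t+\mathbb E\,v(\{G\})+o(1)\qquad(t\to0).$$

Combining this identity with Theorem 3 proves part 1. Combining it with Equation 6 proves part 2. ∎

## B Proof of Theorem 3

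Fix an encoder with leakage at most $\epsilon$. Lemmas 2 and 3 below use only items 1 and 2 of Assumption 1. Their constants are uniform for $t$ in any bounded interval.

**Likelihoods and scores.** Let $P_g^0$ be the law of $(X,\zeta)$ when the encoder receives label $g$ and input $X\sim\mathcal N(0,tI)$. Let $\mu$ be the sum of the $\zeta$-marginals of these laws, and let $m_g$ be their densities with respect to $\mu$. Given $(Z,G)=(z,g)$, the code has $\mu$-density

$$q_g(\zeta\mid z)=m_g(\zeta)\,\mathbb E_g^0[\ell_g(z,X)\mid\zeta],\qquad\ell_g(z,x)=\exp\sum_i\frac{\psi_g(z_i)\cdot x_i-|\psi_g(z_i)|^2/2}{t}.$$

Under $P_g^0$, the conditional law of $X$ given $\zeta$ almost surely has all exponential moments. Hence, for $\mu$-almost every $\zeta$, the function $q_g(\zeta\mid\cdot)$ is either identically zero or positive and $C^2$. It can be differentiated under the expectation. Terms for which it vanishes are omitted below.

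For any derivative $\partial$ in $z$ of order at most two, Bayes' rule gives

$$\frac{\partial q_G}{q_G}=\mathbb E\Big[\frac{\partial\ell_G}{\ell_G}\,\Big|\,Z,\zeta,G\Big]. \tag{7}$$

Define

$$q=\sum_g\gamma(g)q_g,\qquad\rho_g=\frac{\gamma(g)q_g}{q},\qquad s^g=\sqrt t\,\nabla_z\log q_g,\qquad s=\sqrt t\,\nabla_z\log q.$$

Thus $\rho_g=\Pr(G=g\mid Z,\zeta)$. Let $\xi=(\xi_1,\dots,\xi_n)$ with $\xi_i=J_G(Z_i)^\top N_i$. Equation 7 and the definitions give

$$s^G=\mathbb E[\xi\mid Z,\zeta,G],\qquad s=\mathbb E[\xi\mid Z,\zeta],\qquad\sqrt t\,\nabla_z\log\rho_g=s^g-s. \tag{8}$$

In particular, $\|s\|_2\le\|s^G\|_2\le C\sqrt n$.

**Lemma 2.** $\ \mathbb E|s^G-s|^2\le C\sqrt n$.

**Posterior samples.** Set $L=\lceil n^{1/8}\rceil$. Using fresh randomness, draw $G_1,\dots,G_L$ independently from $\rho(Z,\zeta)$. With independent standard Gaussian vectors $N_i'$, define

$$A=\{G_1,\dots,G_L\},\qquad\tilde s=s+\sum_{l=1}^L(s^{G_l}-s),\qquad W_i=Z_i+t^{1/4}N_i'.$$

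For each $l$, the tuples $(Z,\zeta,W,G_l)$ and $(Z,\zeta,W,G)$ have the same law.

**Lemma 3.** *These variables satisfy the following bounds.*

1. $\|\tilde s-s\|_2\le Cn^{3/8}$.
2. *For every set function $w$, we have $\mathbb E\,w(A)\le R_w(\epsilon)+C_w\delta_n$.*
3. *Let $\Lambda(\cdot)\succeq0$ be bounded and Borel. Put*
$$Q(y)=\frac1n\sum_iy_i^\top\Lambda(W_i)y_i,\qquad\tau_g=\mathbb E\operatorname{tr}[\Lambda(W_1)K_g(Z_1)].$$
*Then, for every $g$,*
$$\mathbb E\big[\mathbf 1_{g\in A}\,(Q(s)-\tau_g)_+\big]\le C\|\Lambda\|_\infty n^{-1/8}.$$

### B.1 Proof of Lemma 2

Since $s=\mathbb E[s^G\mid Z,\zeta]$, Equation 8 gives

$$\mathbb E|s^G-s|^2=\mathbb E[s^G\cdot(s^G-s)]=t\sum_g\gamma(g)\iint p^{\otimes n}\,\nabla q_g\cdot\nabla\log\rho_g\,dz\,d\mu.$$

Integrate by parts in $z$ and apply Equation 7. This yields

$$\mathbb E|s^G-s|^2=-\mathbb E[T\log\rho_G],\qquad T=t\,\frac{\Delta\ell_G+\nabla\log p^{\otimes n}\cdot\nabla\ell_G}{\ell_G}. \tag{9}$$

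Direct differentiation shows that

$$T=\sum_i\Big(|\xi_i|^2-\operatorname{tr}K_G(Z_i)+\sqrt t\,\Delta\psi_G(Z_i)\cdot N_i+\sqrt t\,\nabla\log p(Z_i)\cdot\xi_i\Big).$$

Given $(Z,G)$, these summands are independent and centered. Thus $\mathbb ET^2\le Cn$. Moreover,

$$\mathbb E\log^2\rho_G=\mathbb E\sum_g\rho_g\log^2\rho_g\le|\mathcal G|.$$

Cauchy–Schwarz in Equation 9 gives the claim.

To justify the integration by parts, insert a cutoff $\chi(z/r)$, where $\chi$ is smooth, compactly supported and equal to one near zero. The additional term is at most $Cr^{-1}\|s^G\|_2\|\log\rho_G\|_2$, which tends to zero as $r\to\infty$. The other terms converge by dominated convergence, using the $L^2$ bounds above. ∎

### B.2 Proof of Lemma 3

**Part 1.** By the triangle inequality and Lemma 2, $\|\tilde s-s\|_2\le L\|s^G-s\|_2\le Cn^{3/8}$.

**Part 2.** Data processing gives $I(G;A)\le I(G;Z,\zeta)\le\epsilon$. Also,

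$$\Pr(G\notin A)=\mathbb E\sum_g\rho_g(1-\rho_g)^L\le|\mathcal G|/L.$$

The set $A'=A\cup\{G\}$ is an anonymity set. By Fano's inequality,

$$I(G;A')\le I(G;A)+H(A'\mid A)\le\epsilon+C\delta_n.$$

Therefore $\mathbb E\,w(A)\le R_w(\epsilon+C\delta_n)+C_w/L$. The Lipschitz bound on $R_w$ in Lemma 1 finishes this part.

**Part 3.** Given $G=g$, the variable $Q(\xi)$ is an average of $n$ i.i.d. terms with mean $\tau_g$ and variance at most $C\|\Lambda\|_\infty^2$. Since $N'$ is independent of $(Z,G,N,\zeta)$, we have $s^G=\mathbb E[\xi\mid Z,\zeta,G,W]$. Conditional Jensen's inequality gives

$$\mathbb E[\mathbf 1_{G=g}(Q(s^G)-\tau_g)_+]\le\mathbb E[\mathbf 1_{G=g}(Q(\xi)-\tau_g)_+]\le C\|\Lambda\|_\infty n^{-1/2}.$$

By Lemma 2,

$$\mathbb E|Q(s)-Q(s^G)|\le\frac{\|\Lambda\|_\infty}{n}\|s-s^G\|_2\|s+s^G\|_2\le C\|\Lambda\|_\infty n^{-1/4}.$$

Hence $\mathbb E[\mathbf 1_{G=g}(Q(s)-\tau_g)_+]\le C\|\Lambda\|_\infty n^{-1/4}$. Because $Q(s)$ depends only on $(Z,\zeta,W)$, the same bound holds with $G_l$ in place of $G$. Summing over $l$ and using $\mathbf 1_{g\in A}\le\sum_l\mathbf 1_{G_l=g}$ proves the claim. ∎

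### B.3 Main proof

Let $Y=(\zeta,G_1,\dots,G_L,W)$ and $r=n^{-1/8}+t^{1/4}$. The density of $Z$ given $Y$ is proportional to

$$p^{\otimes n}(z)\,q(\zeta\mid z)\,\exp\Big(-\frac{|W-z|^2}{2\sqrt t}\Big)\prod_l\rho_{G_l}(z,\zeta).$$

It is almost surely positive and $C^1$. Its logarithmic gradient at $Z$ is $u/\sqrt t$, where

$$u=\tilde s+\sqrt t\,\nabla\log p^{\otimes n}(Z)+t^{1/4}N'.$$

Part 1 of Lemma 3 gives $\|u-s\|_2\le Cr\sqrt n$. In particular, the posterior almost surely has finite Fisher information, as well as finite second moment.

Apply Equation 4 to the posterior, taking $\Sigma$ block diagonal with blocks $tM_A(W_i)^{-1}$. This matrix is a function of $Y$. Averaging gives

$$\frac1nI(Z;Y)\le h_t+\frac1{2n}\mathbb E\sum_i\log\det M_A(W_i)+\frac12\Big(\frac1n\mathbb E\sum_iu_i^\top M_A(W_i)^{-1}u_i-k\Big). \tag{10}$$

**The determinant term.** For each fixed $a$, the function $\log\det M_a$ is bounded and Lipschitz. Thus

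$$\mathbb E\Big|\frac1{2n}\sum_i\log\det M_a(W_i)-v(a)\Big|\le C(n^{-1/2}+t^{1/4}).$$

Summing these errors over the finitely many sets $a$ shows that the determinant term in Equation 10 is at most $\mathbb E\,v(A)+Cr$.

**The quadratic term.** Replacing $u$ by $s$ changes this term by at most $Cr$. Let $Q_{a,g}$ and $\tau_{a,g}$ be the quantities in part 3 of Lemma 3 for speaker $g$ and $\Lambda=\Lambda_{a,g}$. Equation 5 and the Lipschitz continuity of $K_g$ give

$$\sum_{g\in a}\tau_{a,g}\le k+C\,\mathbb E|W_1-Z_1|\le k+Ct^{1/4}.$$

Using Equation 5 again,

$$\frac1n\sum_is_i^\top M_A(W_i)^{-1}s_i=\sum_{g\in A}Q_{A,g}(s)\le k+Ct^{1/4}+\sum_a\sum_{g\in a}\mathbf 1_{g\in A}\big(Q_{a,g}(s)-\tau_{a,g}\big)_+.$$

By part 3 of Lemma 3, the expectation is at most $k+Cr$. Equation 10 therefore yields

$$\frac1nI(Z;\zeta)\le\frac1nI(Z;Y)\le h_t+\mathbb E\,v(A)+Cr.$$

Part 2 of Lemma 3 completes the proof. ∎

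## C Proof of Theorem 2

Here $I(Z_1;X_1\mid G)=\mathbb E\,v_t(\{G\})$, so it suffices to compare $F_{n,t}$ with $R_{v_t}$.

**Achievability.** Let $M_a$ now denote a maximizer in Equation 3. For $g\in a$, put $T_{a,g}=M_a^{1/2}K_g^+B_g^\top$, where $+$ denotes the pseudoinverse. Since $0\preceq M_a\preceq K_g$,

$$T_{a,g}B_g=M_a^{1/2},\qquad T_{a,g}T_{a,g}^\top=M_a^{1/2}K_g^+M_a^{1/2}\preceq I.$$

Draw $A$ from $G$ using a channel that attains $R_{v_t}(\epsilon)$. Output $A$ together with

$$\zeta_i=T_{A,G}(X_i-b_G)+\sqrt t\,(I-T_{A,G}T_{A,G}^\top)^{1/2}N_i'.$$

Given $(Z,A,G)$, these variables are independent with laws $\mathcal N(M_A^{1/2}Z_i,tI)$. The leakage is therefore $I(G;A)\le\epsilon$, and $I(Z;\zeta)=n\mathbb E\,v_t(A)$. Hence $F_{n,t}\ge R_{v_t}$.

**Converse.** Fix $\eta>0$. Constants may now depend on $t$ and $\eta$. Replace each $K_g$ by $K_g+\eta I$ in Equation 3, and denote the resulting value and maximizer by $v_t^\eta(a)$ and $M_a^\eta$. Put $P_a=(tI+M_a^\eta)^{-1}$.

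The perturbed problem is strictly feasible. It therefore has positive semidefinite multipliers satisfying

$$P_a+\Lambda_{a,0}=\sum_{g\in a}\Lambda_{a,g},\qquad\operatorname{tr}(\Lambda_{a,0}M_a^\eta)=0,\qquad\operatorname{tr}[\Lambda_{a,g}(K_g+\eta I-M_a^\eta)]=0.$$

Consequently,

$$P_a\preceq\sum_{g\in a}\Lambda_{a,g},\qquad\sum_{g\in a}\operatorname{tr}(\Lambda_{a,g}K_g)\le\operatorname{tr}(P_aM_a^\eta). \tag{11}$$

Take any encoder with leakage at most $\epsilon$ and use the construction of Appendix B, now with $Y=(\zeta,G_1,\dots,G_L)$. The posterior's logarithmic gradient is $u/\sqrt t$, where $u=\tilde s-\sqrt tZ$. Equation 4 with blocks $tP_A$ gives

$$\frac1nI(Z;\zeta)\le\mathbb E\,v_t^\eta(A)+\frac12\Big(\frac1n\mathbb E\sum_iu_i^\top P_Au_i-k\Big). \tag{12}$$

Replacing $\tilde s$ by $s$ costs $O(n^{-1/8})$. Expanding the resulting quadratic form gives three terms.

- Equation 11 and part 3 of Lemma 3, with constant multipliers, give
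$$\frac1n\mathbb E\sum_is_i^\top P_As_i\le\mathbb E\operatorname{tr}(P_AM_A^\eta)+Cn^{-1/8}.$$
- For fixed $a$, Equation 8 expresses $\frac1n\sum_iZ_i^\top P_as_i$ as a conditional expectation of $\frac1n\sum_iZ_i^\top P_a\xi_i$. Its $L^2$ norm is therefore $O(n^{-1/2})$.
- For fixed $a$, the variable $\frac tn\sum_iZ_i^\top P_aZ_i$ differs from $t\operatorname{tr}P_a$ by $O(n^{-1/2})$ in $L^2$.

The last two bounds also hold with $A$ in place of $a$, by summing over the finitely many sets. Since $\operatorname{tr}[P_a(M_a^\eta+tI)]=k$, the parenthesis in Equation 12 is at most $Cn^{-1/8}$. Part 2 of Lemma 3 now gives, uniformly in $\epsilon$,

$$F_{n,t}(\epsilon)\le R_{v_t}(\epsilon)+\max_a|v_t^\eta(a)-v_t(a)|+C\delta_n.$$

By compactness, $v_t^\eta(a)\to v_t(a)$ as $\eta\downarrow0$. Let $n\to\infty$ and then $\eta\downarrow0$. ∎

## D Proofs for Section 3

**Proof of Corollary 1.** By Lemma 1, the stated value is $D_v(0)$. Part 2 of Theorem 1 gives the upper bound.

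For the lower bound, run an $n$-frame encoder independently on $j$ consecutive blocks. The content–code pairs of the blocks are independent given $G$, so the total leakage is at most $j$ times that of one block. The contents of the blocks are independent, so the total retained information is at least $j$ times that of one block. Thus $F_{jn,t}(j\epsilon)\ge F_{n,t}(\epsilon)$, and Theorem 1 gives

$$\liminf_{t\to0}D_{n,t}(\epsilon)\ge D_v(j\epsilon)-C\delta_{jn}.$$

Let $\epsilon\downarrow0$ and then $j\to\infty$. ∎

**Proof of Corollary 2.** The choice $A=[G]$ has $I(G;A)=H([G])$ and $v(A)=v(\{G\})$. This proves sufficiency.

Conversely, suppose $D_v(\epsilon)=0$ and let $A$ be optimal. Whenever $\Pr(G=g,A=a)>0$, we have $v(a)=v(\{g\})$. Since $M_a\preceq K_g$, continuity and positivity of $p$ force $M_a=K_g$ everywhere. Thus $A$ determines $[G]$, and $\epsilon\ge I(G;A)\ge H([G])$. ∎

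**Proof of Proposition 1.** Given $G=g$, the utterance has a positive smooth density. Its successive conditional distribution functions define an injective map $T_g$ such that $T_g(X)$ is uniform on $(0,1)^{nd}$. Then $\zeta=T_G(X)$ is independent of $G$, and $(\zeta,G)$ determines $X$. Hence

$$I(Z;\zeta)=I(Z;X,G)-I(Z;G\mid\zeta)\ge I(Z;X,G)-H(G).\qquad∎$$

## E Proof of Proposition 2

Take an encoder with zero leakage and a Borel set $E$. Let $u_g$ be the convolution of $x\mapsto\Pr(\zeta\in E\mid X=x,G=g)$ with $\varphi_{tI}$. As the Gaussian convolution of a bounded function, $u_g$ extends to an entire function on $\mathbb C^n$.

Zero leakage, positivity of $p$ and continuity give

$$u_1(z_1,\dots,z_n)=u_2\big(\psi_2(z_1),\dots,\psi_2(z_n)\big)\qquad\text{for all }z\in\mathbb R^n.$$

The common value is $\Pr(\zeta\in E\mid Z=z)$.

Fix all coordinates but one at real values. In the remaining coordinate, the identity extends analytically to $\mathbb C\setminus\{i,-i\}$. The left side is bounded near $i$. Since $\psi_2$ has a pole at $i$, it takes every sufficiently large complex value in a punctured neighborhood of $i$.

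The corresponding one-variable restriction of $u_2$ is therefore bounded, and is constant by Liouville's theorem. So $u_1$ is constant in each real coordinate, and hence on $\mathbb R^n$. Since $E$ was arbitrary, $\zeta$ is independent of $Z$. ∎
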